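\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title{Optimal control of wealth inequalities under a budget:\\ floors and caps in kinetic exchange models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider kinetic models of wealth with linear random trades which are conservative in the mean but not pointwise, and whose coefficients are bounded above and away from zero. A policy maker may transfer at most an amount $B$ per agent and unit time. We solve the resulting control problem exactly. Taxing only the richest agents and subsidizing only the poorest minimizes, at all times, every expected symmetric convex cost for $N$ agents, and every Lorenz-consistent inequality index for the Boltzmann equation. For constant $B>0$ the optimal kinetic evolution converges exponentially to a unique steady state supported between a floor and a cap, even when the free market condenses. As $B\to0$, the cap is of order $B^{-1/(r-1)}$ if the free market has Pareto index $r$, equals $e^{(c+o(1))/\sqrt B}$ at the condensation threshold, and is of order $Be^{c/B}$ beyond it. The corresponding reductions of the Gini coefficient are asymptotic to constant multiples of $B\log(1/B)$, $\sqrt B$ and $B$. An explicit scaling function describes the crossover at the threshold.
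\end{abstract}

\noindent{\bf Keywords}: Wealth inequalities, kinetic models, optimal control, Lorenz order, obstacle problem, Pareto tails, wealth condensation.

\section{Introduction}

A government which wants to reduce inequality can move only a limited amount of money. It has to decide who pays and who receives, knowing that the market will go on mixing and multiplying the fortunes it leaves behind. Piketty \cite{Piketty} argued that the concentration of capital can be held back only by steeply progressive taxation, confiscatory at the top. Kinetic models of wealth \cite{CPT05,ParTos} give a setting in which such a claim can be tested. In these models agents trade in pairs, and the market develops a slim tail, develops a Pareto tail, or condenses, according to the shape of one convex function $\cS$ of the trade coefficients \cite{MaTo08}.

D\"uring, Pareschi and Toscani \cite{DPT} cast redistribution in these models as an optimal control problem. Their cost is the variance or the Gini coefficient, plus a quadratic penalty on the control. Since the problem for many agents appeared intractable, they replaced it with a one-step problem for a single pair. For the variance this gives a linear feedback which raises the Pareto index. For the Gini coefficient it gives a threshold rule. Neither rule is claimed to be optimal. It remained unclear what the best policy is, whether it depends on the chosen index, and how much it can achieve.

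Related work has developed hierarchies of suboptimal controls \cite{ACFK}, first order conditions for the design of a Fokker--Planck drift \cite{Froseth}, and comparisons within families of redistribution rules \cite{BMA}. Floors and ceilings have been imposed on a model of unit exchanges in \cite{CMG}, and a cap is among the instruments listed in \cite{Froseth}. To our knowledge, no policy has been shown to be optimal among all policies with a given volume of transfers in a Boltzmann model of wealth.

In this paper we measure the effort of the policy maker by this volume, in place of the quadratic penalty of \cite{DPT}, and we solve the problem exactly. We treat linear trades satisfying assumption \eqref{A} below, which includes the Cordier--Pareschi--Toscani (CPT) model with two-point risk. The answer does not depend on the index or on the time horizon: the whole budget should be taken from the richest agents and given to the poorest. For $N$ agents this minimizes every expected symmetric convex cost (Theorem~\ref{thm:N}). For the Boltzmann equation it gives, at every time, the highest attainable Lorenz curve, and no other evolution minimizes the time integral of the Gini coefficient (Theorem~\ref{thm:kin}). In this precise sense a confiscatory top rate is necessary.

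For a constant budget $B>0$ the optimal kinetic evolution has a unique steady state $F_B$, which attracts all data of unit mean exponentially fast (Theorem~\ref{thm:steady}). It is supported in an interval $[a,b]$ with $0<a\le b<\infty$. Hence every positive budget removes both Pareto tails and condensation. We then find what a small budget can buy (Theorems~\ref{thm:small} and~\ref{thm:window}). With $G$ the Gini coefficient and $F_0$ the free equilibrium, the laws as $B\to0$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Free market & Cap & Reduction of $G$\\
\midrule
Pareto index $r$, $\cS'(1)<0$ & $b\asymp B^{-1/(r-1)}$ & $\sim\dfrac{1-G(F_0)}{(r-1)|\cS'(1)|}\,B\log\dfrac1B$\\[3mm]
Threshold, $\cS'(1)=0$ & $\log b\sim\sqrt{\cS''(1)/B}$ & $\sim c\sqrt B$\\[1mm]
Condensation, $\cS'(1)>0$ & $b\asymp B\,e^{\cS'(1)/B}$ & $\sim c\,B$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows the reduction is measured from $G=1$, and the constants $c$ are identified below. No policy with the same budget attains a lower cap or a lower Gini coefficient in the long run.

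Several ingredients are known. For a single redistribution with no market, the optimality of a floor and a cap goes back to Fei \cite{Fei}. The same map, with its semigroup and monotonicity properties, appears in information theory \cite{HOS,HD}. Helping the laggard is asymptotically optimal in a survival problem for independent Brownian particles \cite{TT}. Obstacle problems for potentials of measures are familiar from Root's embedding \cite{CW}. The tilted random walk and the Laplace transforms of Section~\ref{sec:small} come from the theory of the smoothing transform \cite{DL,Liu}. Our contribution is the exact dynamic optimality in the presence of nonlinear trades, the global stability of the optimal state, and the small budget laws.

Section~\ref{sec:micro} solves the microscopic problem. Section~\ref{sec:kin} treats the Boltzmann equation, its derivation from the optimal $N$-agent system, and its steady state. Section~\ref{sec:small} is devoted to small budgets. In Section~\ref{sec:FP} we compute the optimal state in the quasi-invariant limit, and in Section~\ref{sec:comp} we compare it with the linear feedback of \cite{DPT}.

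\section{Optimal control under a budget}\label{sec:micro}

\subsection{A microscopic model with a budget}

A trade changes the wealths $v,w\ge0$ of two agents into
\[
v^*=p_1v+q_1w,\qquad w^*=q_2v+p_2w ,
\]
where the coefficients are random and are drawn independently at each trade. Let $(p,q)$ equal $(p_1,q_1)$ or $(p_2,q_2)$ with probability $1/2$ each. Throughout the paper we assume that, for some constant $K$,
\begin{equation}\label{A}\tag{A}
K^{-1}\le p,q\le K,\qquad \E(p+q)=1,\qquad \Prob(p+q\neq1)>0 .
\end{equation}
The CPT model \cite{CPT05} with two-point risk has $p=(1+\lambda)/2\pm\mu$, with equally likely signs, and $q=(1-\lambda)/2$. It satisfies \eqref{A} for $0<\lambda<1$ and $0<\mu<(1+\lambda)/2$.

Consider $N\ge2$ agents with wealths $w=(w_1,\dots,w_N)\in\R_+^N$. At the times of a Poisson process of rate $N/2$, a uniformly chosen ordered pair of distinct agents trades. Between trades,
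\begin{equation}\label{budget}
\dot w_i=u_i,\qquad \sum_{i=1}^Nu_i=0,\qquad \frac1{2N}\sum_{i=1}^N|u_i|\le B(t).
\end{equation}
The budget $B(t)\ge0$ is a given, measurable and locally bounded function. It bounds the tax collected per agent and unit time. A \emph{policy} is a measurable process $u(t)$ which satisfies \eqref{budget} and keeps wealths nonnegative. It may depend on the initial state, on all trades up to time $t$, and on independent randomization. The initial state is independent of the trades.

\subsection{The instantaneous control}

For a probability measure $f$ on $\R_+$ with finite mean $m_f$, and $k\in\R$, put
\[
C_f(k)=\int(v-k)_+\,f(dv),\qquad D_f(k)=C_f(k)-(m_f-k)_+ .
\]
For $k\ge m_f$, $D_f(k)$ is the revenue from a cap at level $k$. For $k\le m_f$ it equals $\int(k-v)_+f(dv)$, the cost of a floor at level $k$. Thus $0\le D_f\le m_f$, and $D_f$ is nondecreasing to the left of $m_f$ and nonincreasing to its right.

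For measures with the same mean we write $f\preceq g$ if $D_f\le D_g$. This is the convex order. It holds if and only if $\int\phi\,df\le\int\phi\,dg$ for all convex $\phi$, and if and only if the Lorenz curve of $f$ lies above that of $g$ \cite{MOA}. An index is \emph{Lorenz-consistent} if it is nondecreasing for $\preceq$. The variance and the Theil and Atkinson indices are examples, and so is
\[
G(f)=\frac12\iint|v-w|\,f(dv)f(dw)=\int C_f\,df ,
\]
which is the Gini coefficient when $m_f=1$. Since $\int C_f\,dg-\int C_g\,df=m_f-m_g$, we have
\begin{equation}\label{Gdiff}
G(f)-G(g)=\int(C_f-C_g)\,d(f+g)-(m_f-m_g).
\end{equation}

For $0<\theta<D_f(m_f)$, let $a<m_f<b$ solve $D_f(a)=D_f(b)=\theta$. Define $T_\theta f$ as the image of $f$ under $v\mapsto\min(\max(v,a),b)$. Let $T_0$ be the identity, and let $T_\theta f$ be the Dirac mass at $m_f$ if $\theta\ge D_f(m_f)$. In all cases the mean is preserved and
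\begin{equation}\label{T}
D_{T_\theta f}=(D_f-\theta)_+ .
\end{equation}
For $w\in\R^N_+$ we define $T_\theta w$ by applying to each coordinate the map associated with the empirical measure of $w$.

The \emph{floor-and-cap policy} moves the state along $w(t)=T_\theta w(s)$, with $\theta=\int_s^tB$, where $s$ is the time of the last trade (or $0$). Unless all wealths are equal, the agents tied for richest share the tax $NB(t)$ equally, and those tied for poorest share the revenue. In particular \eqref{budget} holds.

Call $\Psi:\R_+^N\to[0,\infty)$ a \emph{cost} if it is continuous, convex and symmetric. The inequality functionals $N^{-2}\sum_{j,k}|w_j-w_k|^m$, $m\ge1$, of \cite{DPT} are costs. The following static fact is known \cite{Fei,HOS,HD}; we include its short proof.

\begin{lemma}\label{lem:static}
Let $\mathcal K_\theta$ be the set of pairs $(w,z)\in\R_+^N\times\R_+^N$ with $\sum z_i=\sum w_i$ and $\sum|z_i-w_i|\le2N\theta$. For every cost $\Psi$,
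\[
\Psi(T_\theta w)=\min\{\Psi(z):(w,z)\in\mathcal K_\theta\}.
\]
\end{lemma}

\begin{proof}
Clearly $(w,T_\theta w)\in\mathcal K_\theta$. If $(w,z)\in\mathcal K_\theta$, then $N^{-1}\sum(w_i-z_i)_+\le\theta$. The empirical measures therefore satisfy $D_z\ge(D_w-\theta)_+=D_{T_\theta w}$. By the theorems of Hardy--Littlewood--P\'olya and Birkhoff \cite{MOA}, $T_\theta w$ is a convex combination of permutations of $z$. Hence $\Psi(T_\theta w)\le\Psi(z)$.
\end{proof}

\subsection{Optimality for every horizon}

\begin{theorem}\label{thm:N}
Let $w^\star$ follow the floor-and-cap policy, and let $w$ follow any policy with the same budget and initial state. Then $\E\Psi(w^\star(t))\le\E\Psi(w(t))$ for every cost $\Psi$ and every $t\ge0$.
\end{theorem}

\begin{proof}
Two operations map costs to costs. The first is $\Psi\mapsto\Psi\circ T_\theta$; convexity follows from Lemma~\ref{lem:static} because $\mathcal K_\theta$ is convex. The second is $\Psi\mapsto P\Psi$, the expectation of $\Psi$ after one trade; here we use that a trade is linear and that the pair is uniform.

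Condition on the trade times $t_1<\dots<t_n$ in $(0,t)$. Put $t_0=0$, $t_{n+1}=t$ and $\theta_j=\int_{t_j}^{t_{j+1}}B$. Define the costs
\[
V_n=\Psi\circ T_{\theta_n},\qquad V_j=(PV_{j+1})\circ T_{\theta_j}\quad(0\le j<n).
\]
Under any policy, $(w(t_j),w(t_{j+1}-))\in\mathcal K_{\theta_j}$. The pair and the coefficients of a trade are independent of the trade times and of the state just before it. Lemma~\ref{lem:static} thus gives, for the conditional expectations, $\E\Psi(w(t))\ge\E V_n(w(t_n))$ and
\[
\E V_{j+1}(w(t_{j+1}))=\E\,PV_{j+1}(w(t_{j+1}-))\ge\E V_j(w(t_j)).
\]
So $\E\Psi(w(t))\ge\E V_0(w(0))$, and every step is an equality for $w^\star$.
\end{proof}

Under a budget, therefore, nothing is lost by using the instantaneous control.

\section{Boltzmann models with a budget}\label{sec:kin}

Let $\cP$ be the set of probability measures on $\R_+$ with mean one, and let
\[
d(f,g)=\sup_k|C_f(k)-C_g(k)| .
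\]
The functions $C_f$, $f\in\cP$, are exactly the convex functions which equal $1-k$ for $k\le0$ and vanish at $+\infty$. Hence $(\cP,d)$ is complete, and its diameter is at most one.

The free Boltzmann equation is $\partial_tf=Q^+f-f$, where $Q^+f$ is the law of $pX+qX'$ with $X,X'\sim f$. Here and below, primed variables are independent copies, and all variables are independent of $(p,q)$. Replacing the two arguments one at a time, we find
\begin{equation}\label{L}
\begin{gathered}
C_{Q^+f}-C_{Q^+g}=\cL_{f,g}(C_f-C_g),\\
\cL_{f,g}\Delta(k)=\E\Big[p\,\Delta\Big(\frac{k-qX}{p}\Big)+q\,\Delta\Big(\frac{k-p\tilde X}{q}\Big)\Big],
\end{gathered}
\end{equation}
with $X\sim f$ and $\tilde X\sim g$. Since $\E(p+q)=1$, $\cL_{f,g}$ is a Markov operator. It follows that $Q^+$ preserves $\preceq$ and does not expand $d$, the latter also for measures with different means.

\subsection{The optimal kinetic evolution}

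We call a continuous curve $g:[0,\infty)\to\cP$ \emph{admissible} if, for all Lipschitz $\phi$ and $s<t$,
\begin{equation}\label{adm}
\Big|\int\phi\,d(g_t-g_s)-\int_s^t\!\!\int\phi\,d(Q^+g_\tau-g_\tau)\,d\tau\Big|\le2\Lip(\phi)\int_s^tB(\tau)\,d\tau .
\end{equation}
This says only that the policy preserves the mean and moves wealth at rate at most $B$. It covers the drift controls
\[
\partial_tg+\partial_v(ug)=Q^+g-g,\qquad \int u\,dg=0,\qquad\frac12\int|u|\,dg\le B .
\]
It also covers antisymmetric transfers $u(v,w)$ inside each trade with $\frac12\iint|u|\,dg\,dg\le B$, as in \cite{DPT}, and combinations of the two.

The kinetic floor-and-cap evolution is the following obstacle problem, to be satisfied for each $k$ in integrated form in time:
\begin{equation}\label{obs}
\begin{gathered}
\partial_tD_{f_t}=D_{Q^+f_t}-D_{f_t}-R_t,\\
R_t(k)=\begin{cases}B(t)&\text{if }D_{f_t}(k)>0,\\ \min\{B(t),D_{Q^+f_t}(k)\}&\text{if }D_{f_t}(k)=0.\end{cases}
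\end{gathered}
\end{equation}
Differentiating twice in $k$ gives $\partial_tf+\partial_v(\partial_vR)=Q^+f-f$. The flux $\partial_vR$ vanishes strictly between the endpoints of the support of $f_t$, and elsewhere points towards the mean. Only agents at or beyond the floor and the cap are affected.

\begin{theorem}\label{thm:kin}
For every $f_0\in\cP$, problem \eqref{obs} has a unique continuous solution $f:[0,\infty)\to\cP$, and this solution is admissible. Every admissible $g$ with $g_0=f_0$ satisfies
\[
f_t\preceq g_t\qquad\text{for all }t\ge0 .
\]
If moreover $\int_0^TG(g_t)\,dt\le\int_0^TG(f_t)\,dt$, then $g=f$ on $[0,T]$.
\end{theorem}

We use Skorokhod's reflection lemma. Let $y$ be right-continuous with left limits and $y(0)\ge0$. Suppose that $x=y+\ell\ge0$, where $\ell$ is continuous, nondecreasing, zero at $0$, and increases only when $x=0$. Then
\begin{equation}\label{sko}
x(t)=\max\Big\{y(t),\ \sup_{s\le t}\big(y(t)-y(s)\big)\Big\}.
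\end{equation}
Conversely, for absolutely continuous $y$, \eqref{sko} defines such a decomposition, with $\dot\ell=(-\dot y)_+\mathbf 1_{\{x=0\}}$ almost everywhere. The map $y\mapsto x$ is $2$-Lipschitz in the supremum norm.

\begin{proof}[Proof of Theorem~\ref{thm:kin}]
Apply the lemma to $x(t)=e^tD_{f_t}(k)$. It shows that \eqref{obs} is equivalent to $f=\Phi f$, where
\begin{equation}\label{Phi}
e^tD_{(\Phi f)_t}(k)=\max_{0\le s\le t}\Big\{D_{f_0}(k)\mathbf 1_{\{s=0\}}+\int_s^te^\tau\big(D_{Q^+f_\tau}(k)-B(\tau)\big)\,d\tau\Big\}.
\end{equation}
This formula does define an element of $\cP$. Indeed, after adding $e^t(1-k)_+$, each expression in braces becomes
\[
e^sC_h(k)+\int_s^te^\tau\big(C_{Q^+f_\tau}(k)-B(\tau)\big)\,d\tau,
\]
with $h=f_0$ or $h=\delta_1$, and this is convex in $k$. Moreover the right side of \eqref{Phi} is nonnegative, vanishes for $k\le0$, and tends to zero as $k\to\infty$. It is locally Lipschitz in $t$, uniformly in $k$. By \eqref{L}, $\Phi$ preserves $\preceq$ and is a contraction of $C([0,T];\cP)$ with constant $1-e^{-T}$. This proves existence and uniqueness.

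The function $R_t$ takes values in $[0,B(t)]$. It is nondecreasing for $k\le1$ and nonincreasing for $k\ge1$, so its superlevel sets are intervals. Hence $|\int\phi''R_t\,dk|\le2\Lip(\phi)B(t)$ for smooth $\phi$ with compactly supported $\phi''$. For such $\phi$ and $h\in\cP$ we have $\int\phi\,dh=\phi(1)+\int\phi''D_h\,dk$. So \eqref{obs} implies \eqref{adm} for these $\phi$, and for all Lipschitz $\phi$ by approximation.

Now let $g$ be admissible. The choice $\phi(v)=|v-k|/2$ shows that $t\mapsto D_{g_t}(k)$ is absolutely continuous, with
\[
\partial_t\big(e^tD_{g_t}\big)\ge e^t\big(D_{Q^+g_t}-B\big).
\]
Integrate from $s$ to $t$ and use $D_{g_s}\ge0$ to get $g\succeq\Phi g$. By monotonicity $g\succeq\Phi^ng$ for all $n$, and $\Phi^ng\to f$. Finally, $G(g_t)-G(f_t)$ is continuous in $t$ and is twice the area between two ordered Lorenz curves. It vanishes only if $g_t=f_t$.
\end{proof}

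If the volume $B(t)$ is not prescribed but penalized, by any function of it, Theorem~\ref{thm:kin} reduces the control problem to the choice of this one scalar function.

\subsection{The limit of many agents}

\begin{proposition}\label{prop:mf}
Let the initial wealths be independent with law $f_0\in\cP$, where $\int v^3df_0<\infty$. Let $f^N_t$ be the empirical measure of $w^\star(t)$, and let $f$ solve \eqref{obs}. Then, for every $T<\infty$,
\[
\E\sup_{t\le T}d(f^N_t,f_t)\le C_T\,N^{-1/2}.
\]
\end{proposition}

\begin{proof}
It suffices to consider $k\ge0$. Let $m_t=C_{f^N_t}(0)$ be the empirical mean. The sum of the jumps of $C_{f^N}$ up to time $t$ is
\[
J_t=\int_0^t\big(C_{Q^+f^N_\tau}-C_{f^N_\tau}+\rho_\tau\big)\,d\tau+M_t .
\]
Here $M$ is a martingale, and $|\rho_\tau|\le m_\tau/N$ accounts for the exclusion of pairs $i=j$. Note that $m_t-m_0=M_t(0)$.

The function $k\mapsto(v-k)_+$ has squared norm $v+v^3/3$ in $H^1(0,\infty)$. The expected third moment of $f^N_t$ is bounded on $[0,T]$ uniformly in $N$, since trades increase it at most exponentially and $T_\theta$ does not increase it. Trades occur at rate $N/2$, and each moves two atoms of mass $1/N$. Doob's inequality in $H^1(0,\infty)$ therefore gives $\E\sup_{t\le T}\|M_t\|_{H^1}^2\le C_T/N$. By independence, also $\E\|C_{f_0^N}-C_{f_0}\|^2_{H^1}\le C/N$. As $H^1\subset L^\infty$, the quantity
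\[
\mathcal E=d(f_0^N,f_0)+\sup_{t\le T,\,k\ge0}|M_t(k)|+\frac1N\int_0^Tm_\tau\,d\tau
\]
satisfies $\E\mathcal E\le C_TN^{-1/2}$. Moreover $|m_t-1|\le\mathcal E$.

By \eqref{T} and \eqref{obs}, $D_{f^N_t}(k)$ and $D_{f_t}(k)$ are the reflections \eqref{sko} of
\[
C_{f^N_0}+J_t-(m_t-k)_+-\int_0^tB\qquad\text{and}\qquad C_{f_0}+\int_0^t\big(C_{Q^+f_\tau}-C_{f_\tau}\big)d\tau-(1-k)_+-\int_0^tB .
\]
Put $e(t)=\sup_{s\le t}d(f_s^N,f_s)$. By \eqref{L} these two paths differ by at most $2\mathcal E+2\int_0^te$. Hence $e(t)\le5\mathcal E+4\int_0^te$, and Gronwall's lemma concludes the proof.
\end{proof}

Under the same assumptions, Theorem~\ref{thm:N} and \eqref{Gdiff} show that the least expected value of $\int_0^TG\,dt$, over all $N$-agent policies, is $\int_0^TG(f_t)\,dt+O(N^{-1/2})$.

\subsection{The optimal steady state}

From now on the budget is constant.

\begin{theorem}\label{thm:steady}
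For every $B>0$ there is a unique $F_B\in\cP$ such that
\begin{equation}\label{fix}
F_B=T_BQ^+F_B .
\end{equation}
Its support is a compact subset of $(0,\infty)$. There is $\gamma>0$, depending only on $B$ and on the law of $(p,q)$, such that every solution of \eqref{obs} in $\cP$ satisfies
\[
d(f_t,F_B)\le2e^{-\gamma(t-2/B)} .
\]
Consequently every admissible curve satisfies $D_{g_t}\ge D_{F_B}-2e^{-\gamma(t-2/B)}$ and $\liminf_{t\to\infty}G(g_t)\ge G(F_B)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the tail disappears in finite time.} For $k\ge0$,
\[
(pX+qX'-k)_+\le p\big(X-k/(2K)\big)_++q\big(X'-k/(2K)\big)_+ ,
\]
so that $C_{Q^+f}(k)\le C_f(k/(2K))$. Thus $c_n(t)=D_{f_t}((2K)^n)$ satisfies $\dot c_n\le c_{n-1}-c_n-B$ wherever $c_n>0$. We claim that
\[
c_n(t)\le\bar c_n(t):=(1-Bn/2)_++(1-Bt/2)_+ .
\]
This is true for $n=0$ and for $t=0$. If it holds for $n-1$, then wherever $c_n>\bar c_n$ we have $\dot c_n\le\bar c_{n-1}-\bar c_n-B\le-B/2\le\dot{\bar c}_n$. The claim follows by induction. So for $t\ge2/B$ every solution is supported in $[0,\bar b]$, where $\bar b=(2K)^{\lceil2/B\rceil}$.

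\emph{Step 2: a Lyapunov function.} Let $f,g\in\cP$ be supported in $[0,\bar b]$, and let $X\sim f$. Fix $\epsilon\in(0,1/4)$ with $\Prob(p+q\le1-4\epsilon)>0$. Since $\E X=1$,
\[
\Prob(X\ge1-\epsilon)\ge\epsilon/\bar b,\qquad\Prob(X\le1+\epsilon)\ge\epsilon/(1+\epsilon).
\]
Consider the move $k\mapsto k'=(k-qX)/p$ in \eqref{L}, for which $p(k'-k)=k(1-p)-qX$.
\begin{itemize}
\item If $0<k\le1-2\epsilon$, $p+q\ge1$ and $X\ge1-\epsilon$, then $p(k'-k)\le q(k-X)\le-q\epsilon$.
\item If $k>1-2\epsilon$, $p+q\le1-4\epsilon$ and $X\le1+\epsilon$, then
$p(k'-k)\ge(1-2\epsilon)(q+4\epsilon)-q(1+\epsilon)\ge\epsilon$.
\end{itemize}
Put $n(k)=\lceil K^2k/\epsilon\rceil$ on $(0,1-2\epsilon]$, $n(k)=\lceil K^2(\bar b-k)/\epsilon\rceil$ on $(1-2\epsilon,\bar b)$, and $n(k)=0$ elsewhere. From any $k\in(0,\bar b)$, the kernel $\cL_{f,g}$ lowers $n$ by at least one with probability at least some $\alpha\in(0,1)$, independent of $k,f,g$. The function $\omega=1-(\alpha/2)^{n}$ vanishes outside $(0,\bar b)$. On $(0,\bar b)$ it satisfies $1/2\le\omega\le1$ and
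\[
\cL_{f,g}\,\omega\le1-\alpha(\alpha/2)^{n-1}=\omega-(\alpha/2)^n\le(1-\gamma)\omega,\qquad\gamma=(\alpha/2)^{\max n}.
\]

\emph{Step 3: contraction.} Let $f_t,g_t$ be two solutions and $\Delta=D_{f_t}-D_{g_t}$. Where $\Delta>0$, the term $R$ equals $B$ for $f$ and is at most $B$ for $g$. The symmetric statement holds where $\Delta<0$. Hence, almost everywhere in time,
\[
\partial_t|\Delta|\le\cL_{f_t,g_t}|\Delta|-|\Delta| .
\]
In particular $d(f_t,g_t)$ is nonincreasing. For $t\ge t_0=2/B$, $\Delta$ vanishes outside $(0,\bar b)$. By Step 2, $z(t)=\sup_{(0,\bar b)}|\Delta|/\omega$ satisfies
\[
e^tz(t)\le e^{t_0}z(t_0)+(1-\gamma)\int_{t_0}^te^\tau z(\tau)\,d\tau .
\]
Gronwall's lemma gives $d(f_t,g_t)\le2e^{-\gamma(t-t_0)}d(f_0,g_0)$.

The solution semigroup is therefore a strict contraction of $\cP$ for large times, and has a unique stationary point. By \eqref{obs} and \eqref{T}, stationarity is the same as \eqref{fix}. The support is bounded by Step 1. It lies in $[\min(B,1),\infty)$ because $D_{Q^+F_B}(k)\le k$ for $k\ge0$. The last assertions follow from Theorem~\ref{thm:kin} and \eqref{Gdiff}.
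\end{proof}

By \eqref{fix}, $F_B=\delta_1$ if and only if $B\ge B_c:=\E(p+q-1)_+$. In the CPT model $B_c=\mu/2$. For $B<B_c$ there are a floor $a$ and a cap $b$, with $B\le a<1<b$, such that $X\sim F_B$ and $Y=pX+qX'$ satisfy
\begin{equation}\label{clip}
X\overset{d}{=}\min(\max(Y,a),b),\qquad\E(a-Y)_+=\E(Y-b)_+=B .
\end{equation}
Since $D_{F_B}>0$ on $(a,b)$, no admissible curve can eventually stay supported below a level smaller than $b$, or above a level larger than $a$.

\section{Small budgets, Pareto tails and condensation}\label{sec:small}

The free market is governed by the convex function
\[
\cS(s)=\E(p^s+q^s)-1,\qquad\cS(1)=0,\qquad\kappa:=\cS'(1).
\]
We use the following facts about fixed points of $Q^+$ among probability measures on $\R_+$, valid under \eqref{A} \cite{DL}; see also \cite{Liu,MaTo08}.
\begin{itemize}
\item[(F1)] If $\kappa<0$, there is a unique fixed point $F_0$ in $\cP$. Its moment of order $s>1$ is finite if and only if $\cS(s)<0$.
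\item[(F2)] If $\kappa\ge0$, the only fixed point with finite mean is $\delta_0$.
\item[(F3)] If $\kappa=0$, there are fixed points other than $\delta_0$, and they are dilations of one another.
\end{itemize}
In case (F1), a root $r>1$ of $\cS$ is the Pareto index, and the tail is slim if there is no such root. The case $\kappa>0$ is the condensation zone, and $\kappa=0$ is its threshold.

For a random variable $X\ge0$ define the mixing entropy
\[
H(X)=\E\,j(pX,qX'),\qquad j(x,z)=(x+z)\log(x+z)-x\log x-z\log z .
\]
It is homogeneous of degree one. Since $\log(1+t)\le\sqrt t$, we have $0\le j(x,z)\le2\sqrt{xz}$, and so $H(X)\le2K(\E\sqrt X)^2$.

\begin{theorem}\label{thm:small}
Fix the law of $(p,q)$, let $X\sim F_B$, and let $B\to0$.
\begin{itemize}
\item[(i)] If $\kappa<0$, then $b\to\infty$ and
\[
G(F_0)-G(F_B)\sim\frac{1-G(F_0)}{|\kappa|}\,B\log b .
\]
If $\cS(r)=0$ for some $r>1$, then $b\asymp B^{-1/(r-1)}$. Otherwise $\log b=o(\log(1/B))$.
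\item[(ii)] If $\kappa>0$, the equation $Z\overset d=\max(1,pZ+qZ')$ has a unique solution with finite moments of all orders $s\in(0,1)$. Its mean is infinite, and $\rho=\E(1-pZ-qZ')_+$ is positive. Moreover $X/a\to Z$ in law, and
\[
a\sim\frac B\rho,\qquad b\asymp Be^{\kappa/B},\qquad1-G(F_B)\sim\frac{\E\min(Z,Z')}{\rho}\,B .
\]
\end{itemize}
\end{theorem}

At the threshold we allow the market to vary with $B$. For $y\neq0$ let $\Lambda(y)$ be the unique positive root of
\begin{equation}\label{Lambda}
e^{-2y\Lambda}-1+2y\Lambda=2y^2 ,
\end{equation}
and let $\Lambda(0)=1$. Note that $\Lambda(y)>y$.

\begin{theorem}\label{thm:window}
Let $(p,q)$ satisfy \eqref{A} and $\cS'(1)=0$, and put $\varsigma^2=\cS''(1)>0$. Let $Z$ have a nontrivial fixed point of $Q^+$ as its law, and put $\chi=\E\min(Z,Z')/H(Z)$. Then $0<\chi<\infty$.

As $B\to0$, let $(p_B,q_B)$ satisfy \eqref{A} with the same $K$ and converge in law to $(p,q)$. Assume that $\kappa_B=\cS_B'(1)$ satisfies $\kappa_B/(\varsigma\sqrt B)\to y\in\R$. Then the optimal steady states for $(p_B,q_B)$ satisfy
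\[
\log b\sim\frac{\varsigma\,\Lambda(y)}{\sqrt B},\qquad1-G(F_B)\sim\chi\,\varsigma\,\big(\Lambda(y)-y\big)\sqrt B .
\]
In particular, for the fixed market $(p,q)$, $\log b\sim\varsigma/\sqrt B$ and $1-G(F_B)\sim\chi\varsigma\sqrt B$.
\end{theorem}

The function $\Lambda$ is the same for all trade rules satisfying \eqref{A}.

\subsection{A balance identity}

Let $\phi\in C^1(0,\infty)$. By \eqref{clip} and the mean value theorem,
\begin{equation}\label{bal}
\begin{aligned}
\E\phi(Y)-\E\phi(X)&=\int_b^\infty\phi'(v)\Prob(Y>v)\,dv-\int_0^a\phi'(v)\Prob(Y<v)\,dv\\
&=B\big(\phi'(b')-\phi'(a')\big)
\end{aligned}
\end{equation}
for some $a'\in[a\operatorname{ess\,inf}(p+q),a]$ and $b'\in[b,b\operatorname{ess\,sup}(p+q)]$. In particular $a'\asymp a$ and $b'\asymp b$.

Let $\xi$ be the bounded random variable defined by
\[
\E g(\xi)=\E[p\,g(\log p)+q\,g(\log q)] .
\]
Then $\E\xi=\kappa$ and $\E\xi^2=\cS''(1)$. For $\phi(v)=v\,g(\log v)$, with $\xi$ independent of $X$, \eqref{bal} reads
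\begin{equation}\label{bal2}
\E\big[X\big(g(\log X+\xi)-g(\log X)\big)\big]+I_\phi=B\big(\phi'(b')-\phi'(a')\big),
\end{equation}
where $I_\phi=\E[\phi(pX+qX')-\phi(pX)-\phi(qX')]$. The choice $g(x)=x$ gives
\begin{equation}\label{ent}
\kappa+H(X)=B\log(b/a)+O(B).
\end{equation}
We shall also use $1-G(F_B)=\E\min(X,X')$, and the fact that $F_B$ and $Q^+F_B$ are at Wasserstein distance $W_1\le2B$. The latter shows that every weak limit of $F_B$ as $B\to0$ is a fixed point of $Q^+$.

\subsection{Slim and Pareto tails}

\begin{proof}[Proof of Theorem~\ref{thm:small}(i)]
\emph{Step 1: the cap.} The constant curve $F_0$ is admissible, so $F_B\preceq F_0$ by Theorem~\ref{thm:steady}. The family $F_B$ is thus uniformly integrable, and $F_B\to F_0$ weakly by (F1). Since $\Prob(p+q>1)>0$, the support of $F_0$ is unbounded. Hence $b\to\infty$.

Suppose $\cS(r)=0$ with $r>1$. For $\phi(v)=v^r$ the first term of \eqref{bal2} vanishes, so
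\[
I_\phi=rB\big((b')^{r-1}-(a')^{r-1}\big).
\]
We have $0\le(x+z)^r-x^r-z^r\le C(x^{r-1/2}z^{1/2}+x^{1/2}z^{r-1/2})$. The moments of $F_B$ of each order below $r$ are bounded, because $F_B\preceq F_0$. So $I_\phi$ is bounded above, and by Fatou's lemma it is bounded away from zero. Therefore $Bb^{r-1}\asymp1$. If $\cS$ has no such root, then $B=\E(Y-b)_+\le C_sb^{1-s}$ for every $s>1$, which gives $\log b=o(\log(1/B))$.

\emph{Step 2: $F_0$ has no atoms.} Otherwise let $\alpha$ be the largest mass of an atom. Conditioning on $(p,q)$ in $F_0=Q^+F_0$ and using the Cauchy--Schwarz inequality, we get $\alpha\le\sum_xF_0(\{x\})^2$. This forces $F_0$ to consist of finitely many atoms of mass $\alpha$, contrary to Step 1. Hence $\hat F(k)=\int_{[0,k]}v\,F_0(dv)$ is a continuous distribution function.

\emph{Step 3: a Markov chain.} Let $\Delta=D_{F_0}-D_{F_B}\ge0$. By \eqref{L} and \eqref{fix},
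\[
\Delta=\cL_{F_0,F_B}\Delta+R,\qquad R=\min(B,D_{Q^+F_B}).
\]
Here $R=B$ on $[1,b]$, and $R=0$ outside $(0,2Kb)$. The chain with kernel $\cL_{F_0,F_B}$ moves by $k\mapsto e^{-\xi}(k-\zeta)$, where
\[
\E g(\xi,\zeta)=\E[p\,g(\log p,qX_0)+q\,g(\log q,pX)],\qquad X_0\sim F_0 .
\]
Started at $k$, with independent steps $(\xi_i,\zeta_i)$, it is
\[
k_n=e^{-\Xi_n}(k-\Pi_n),\qquad\Xi_n=\sum_{i\le n}\xi_i,\qquad\Pi_n=\sum_{i\le n}e^{\Xi_{i-1}}\zeta_i ,
\]
and for every $m$,
\begin{equation}\label{iter}
\Delta(k)=\sum_{n<m}\E R(k_n)+\E\Delta(k_m).
\end{equation}
The law of the walk $\Xi$ does not depend on $B$, and $\Xi_n/n\to\kappa<0$. We claim that
\begin{equation}\label{perp}
\sup_k\big|\Prob(\Pi_n<k)-\hat F(k)\big|\to0\quad\text{as }B\to0\text{ and }n\to\infty\text{ jointly},
\end{equation}
the value $n=\infty$ being allowed. Given $\Xi$, the mean of $\Pi_\infty-\Pi_n$ is at most $K\sum_{i\ge n}e^{\Xi_i}$. So $\Pi_\infty-\Pi_n\to0$ in probability, uniformly in $B$. For fixed $n$, $\Pi_n$ converges in law to its analogue for $B=0$. For $B=0$, the equation $F_0=Q^+F_0$ shows that the law $vF_0(dv)$ is invariant under $x\mapsto e^\xi x+\zeta$, so it is the law of $\Pi_\infty$. Continuity of $\hat F$ makes the convergence uniform in $k$, which proves \eqref{perp}.

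\emph{Step 4: asymptotics of $\Delta$.} Put $n_B=\log b/|\kappa|$ and fix $\epsilon\in(0,1/2)$. Uniformly for $\epsilon n_B\le n\le(1-\epsilon)n_B$, we have $e^{\Xi_n}\to0$ and $be^{\Xi_n}\to\infty$ in probability. By \eqref{perp}, $\Prob(1\le k_n\le b)=\hat F(k)+o(1)$ for these $n$, locally uniformly in $k$. So \eqref{iter} gives
\begin{equation}\label{low}
\Delta(k)\ge Bn_B\big((1-2\epsilon)\hat F(k)-o(1)\big).
\end{equation}

For the upper bound, first let $k\ge b^{1+\epsilon}$. The event
\[
\big\{\Pi_\infty\le k/2\big\}\cap\big\{\textstyle\sup_ne^{\Xi_n}<b^\epsilon/(4K)\big\}
\]
has probability $1-o(1)$. On it the chain stays above $2Kb$ and tends to infinity, where $\Delta$ vanishes. Until the chain reaches $(-\infty,2Kb]$, $\Delta(k_n)$ is a bounded martingale. Hence $\sup_{k\ge b^{1+\epsilon}}\Delta(k)=o(\|\Delta\|_\infty)$.

Now take $m=\lceil(1+2\epsilon)n_B\rceil$, so that $b^{1+\epsilon}e^{\Xi_m}\to0$ in probability. By \eqref{perp}, $\Prob(0<k_m<b^{1+\epsilon})=o(1)$ uniformly in $k$. As $\Delta=0$ on $(-\infty,0]$, we obtain $\E\Delta(k_m)=o(\|\Delta\|_\infty)$. Also $\E R(k_n)\le B\,\Prob(\Pi_n<k)$. So, uniformly in $k$,
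\begin{equation}\label{up}
\Delta(k)\le Bm\big(\hat F(k)+o(1)\big)+o(\|\Delta\|_\infty).
\end{equation}
It follows from \eqref{up} that $\|\Delta\|_\infty=O(Bn_B)$. Letting $\epsilon\to0$ in \eqref{low} and \eqref{up}, we see that $\Delta/(Bn_B)\to\hat F$ locally uniformly. By \eqref{Gdiff} and Step 2,
\[
\frac{G(F_0)-G(F_B)}{Bn_B}\to2\int\hat F\,dF_0=\E\min(X_0,X_0')=1-G(F_0).\qedhere
\]
\end{proof}

\subsection{Condensation}

\begin{proof}[Proof of Theorem~\ref{thm:small}(ii)]
Since $\kappa>0$, we have $\cS(s)<0$ for all $s<1$ close to $1$. Fix such an $s>1/2$. By \eqref{clip} and the subadditivity of $v^s$,
\[
\E X^s\le a^s+(1+\cS(s))\E X^s,\qquad\text{so}\qquad\E(X/a)^s\le1/|\cS(s)| .
\]
By \eqref{ent} and $H\ge0$, $b/a\to\infty$. So $X/a$ is tight, and each limit $Z$ solves $Z\overset d=\max(1,pZ+qZ')$ and has all moments of order below one. The right side of this equation defines a contraction, with constant $1+\cS(s)$, for the metric $\inf\E|Z-\tilde Z|^s$, the infimum being over couplings. Hence the solution is unique and $X/a\to Z$.

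Next, $B/a=\E(1-Y/a)_+\to\rho$. If $\rho$ were zero, the law of $Z$ would be a fixed point of $Q^+$ with positive essential infimum. This is impossible because $\Prob(p+q<1)>0$. The identity $\E Z=\E Z+\rho$ then shows that $\E Z=\infty$.

The moment bound gives $H(X)=O(a)=O(B)$. So \eqref{ent} yields $\log(b/a)=\kappa/B+O(1)$. Finally, $\min(X,X')/a\le\sqrt{XX'}/a$ is bounded in $L^{2s}$, with $2s>1$. Therefore $(1-G(F_B))/a\to\E\min(Z,Z')$.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
In this proof $\xi$ and $H(X)$ refer to $(p_B,q_B)$, and constants do not depend on $B$. Weak limits of $F_B$ are fixed points of the limiting operator $Q^+$ with mean at most one. By (F2), $F_B\to\delta_0$. Hence $\E X^s\to0$ for every $s\in(0,1)$.

\emph{Step 1: the cap.} The function $\epsilon\mapsto\E(e^{\epsilon\xi}-1)/\epsilon$ equals $\kappa_B+\epsilon\,\E\xi^2/2+O(\epsilon^2)$ near zero. It therefore has a root $\epsilon=\epsilon_B$ with $\epsilon/\sqrt B\to-2y/\varsigma$. Put
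\[
g(x)=\frac{e^{\epsilon x}-1-\epsilon x}{\epsilon^2},\qquad\phi(v)=v\,g(\log v),
\]
with $g(x)=x^2/2$ if $\epsilon=0$. By the choice of $\epsilon$, $\E g(x+\xi)-g(x)=\E g(\xi)$ for all $x$. So the first term of \eqref{bal2} tends to $\varsigma^2/2$.

For small $B$ we have
\[
|\phi''(v)|=|(g'+g'')(\log v)|/v\le C(v^{-3/4}+v^{-5/4}).
\]
Using $s+t\ge\sqrt{st}$, we obtain
\[
|\phi(x+z)-\phi(x)-\phi(z)|=\Big|\int_0^x\!\!\int_0^z\phi''(s+t)\,dt\,ds\Big|\le C\big((xz)^{5/8}+(xz)^{3/8}\big).
\]
Hence $I_\phi\to0$. Since $B\le a<1$, also $B\phi'(a')=O(B\log^2B)\to0$. Thus \eqref{bal2} becomes
\[
B\,(g+g')(\log b')\to\varsigma^2/2 .
\]
The functions $L\mapsto B(g+g')(\varsigma L/\sqrt B)$ are increasing on $[0,\infty)$. They converge pointwise to the strictly increasing function
\[
\frac{\varsigma^2}{4y^2}\big(e^{-2yL}-1+2yL\big),
\]
read as $\varsigma^2L^2/2$ if $y=0$. By \eqref{Lambda}, $\sqrt B\log b\to\varsigma\Lambda(y)$. Now \eqref{ent} and $|\log a|\le|\log B|$ give
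\begin{equation}\label{Hwin}
H(X)\sim\varsigma\big(\Lambda(y)-y\big)\sqrt B .
\end{equation}

\emph{Step 2: compactness of the bulk.} Let $\delta\in(0,1)$ be a constant to be chosen. Define $\ell=\ell_B$ by $\E(1-e^{-X/\ell})=\delta$, and put
\[
Z_B=X/\ell,\qquad\psi(\theta)=\E(1-e^{-\theta Z_B}),\qquad W(x)=e^x\psi(e^{-x}).
\]
Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $0\le W'\le W$ and $\psi(K\theta)\le K\psi(\theta)$. Since $F_B\preceq Q^+F_B$,
\[
\psi(\theta)\ge\E\big[\psi(p_B\theta)+\psi(q_B\theta)-\psi(p_B\theta)\psi(q_B\theta)\big].
\]
For $x\ge0$ we have $\psi(e^{-x})\le\delta$, so this inequality implies $\E W(x-\xi)\le(1+K^2\delta)W(x)$. For the centered variable $\tilde\xi=\xi-\kappa_B$ we deduce
\begin{equation}\label{sub}
\E W(x-\tilde\xi)-W(x)\le C(\delta+|\kappa_B|)W(x),\qquad x\ge0 .
\end{equation}

Let $\nu(z)=\E(\tilde\xi-z)_+-(-z)_+$. This function is nonnegative and supported in a fixed compact interval, and its integral is $\E\tilde\xi^2/2\to\varsigma^2/2$. Its second derivative is the law of $\tilde\xi$ minus $\delta_0$. Hence $U=W*\nu$ satisfies $U\asymp W$ and $0\le U'\le U$, with constants independent of $\delta$, and $U''$ is the left side of \eqref{sub}.

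Fix $\delta$ so small that $U''\le U/16$ on $[0,\infty)$ for all small $B$. Then $(U'+U/4)'\le(U'+U/4)/4$, and so $U(x)\le5U(0)e^{x/4}$. Since $W(0)=\delta$, this means that $\psi(\theta)\le C\theta^{3/4}$ for $\theta\le1$. Therefore $\Prob(Z_B>z)\le Cz^{-3/4}$, and
\begin{equation}\label{mom}
\E Z_B^{2/3}\le C .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{mom}, $H(X)=\ell H(Z_B)\le C\ell$. By \eqref{Hwin}, $B/\ell\to0$. So every limit in law of $Z_B$ is a fixed point of the limiting operator $Q^+$, with $\E(1-e^{-Z})=\delta$. By (F3) there is exactly one such fixed point, and $Z_B$ converges to it.

By \eqref{mom}, $\sqrt{Z_BZ_B'}$ is bounded in $L^{4/3}$. Hence $H(Z_B)\to H(Z)$ and $\E\min(Z_B,Z_B')\to\E\min(Z,Z')$. Both limits are finite and positive, and their ratio is invariant under dilation. Thus $(1-G(F_B))/H(X)\to\chi$, and \eqref{Hwin} completes the proof.
\end{proof}

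\section{The quasi-invariant limit}\label{sec:FP}

The optimal state becomes explicit when trades are small. Fix $\lambda_0,\sigma,B>0$ and take, for small $\ve$,
\begin{equation}\label{scal}
p=1-\ve\lambda_0\pm\sqrt{\ve\sigma},\qquad q=\ve\lambda_0,
\end{equation}
with equally likely signs and with budget $\ve B$. Without control, the limiting Fokker--Planck equation has the equilibrium \cite{BM,CPT05}
\[
h_\infty(v)=\frac{(r-1)^r}{\Gamma(r)}\,v^{-1-r}e^{-(r-1)/v},\qquad r=1+\frac{2\lambda_0}\sigma .
\]

\begin{proposition}\label{prop:FP}
There is a unique pair $0<a<1<b<\infty$ such that
\begin{equation}\label{ab}
\frac\sigma2a^2h_\infty(a)=\frac\sigma2b^2h_\infty(b)=B\int_a^bh_\infty\,dv .
\end{equation}
As $\ve\to0$, the optimal steady states for \eqref{scal} converge weakly to $h_\infty$ conditioned on $[a,b]$, and their floors and caps converge to $a$ and $b$.
\end{proposition}

\begin{proof}
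The function $\Omega=\sigma v^2h_\infty/2$ satisfies $\Omega'=-\lambda_0(v-1)h_\infty$ and vanishes at $0$ and $\infty$. Each level in $(0,\Omega(1))$ is therefore attained at exactly two points $a<1<b$. As the level rises, its ratio to $\int_a^bh_\infty$ increases continuously from $0$ to $\infty$. This proves the first claim.

For small $\ve$ we have $\ve B<B_c=\sqrt{\ve\sigma}/2$. Let $a_\ve,b_\ve$ be the floor and the cap. For $\phi(v)=v\log v$, convexity gives $\phi(Y)\le Y\log(p+q)+p\phi(X)+q\phi(X')$. By \eqref{bal},
\[
\ve B\log(b_\ve/a_\ve)\le\E[(p+q)\log(p+q)]\le\ve\sigma .
\]
So the supports stay in a compact subset of $(0,\infty)$. Along a subsequence $a_\ve\to a$, $b_\ve\to b$, and the steady states converge to a probability measure $h$ on $[a,b]$. Divide \eqref{bal} by $\ve$ and expand $\phi(Y)$ around $X$. For smooth $\phi$ we get
\[
\int\Big(\frac\sigma2v^2\phi''-\lambda_0(v-1)\phi'\Big)\,dh=B\big(\phi'(b)-\phi'(a)\big).
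\]
Equivalently, $\Omega\,(h/h_\infty)'=B(\delta_a-\delta_b)$ in the sense of distributions on $(0,\infty)$. Since $h$ is nonzero and vanishes outside $[a,b]$, we conclude that $a<b$, that $\Omega(a)=\Omega(b)$, and that $h=Bh_\infty\mathbf 1_{[a,b]}/\Omega(a)$. Unit mass gives \eqref{ab}, which determines the limit.
\end{proof}

In this limit the optimal policy cuts off both tails and leaves the shape of the distribution between them unchanged.

\section{A comparison with the linear feedback}\label{sec:comp}

In the CPT model, the variance-based control of \cite{DPT} adds the transfer $u(v,w)=\lambda\beta(w-v)/2$ to each trade, where $\beta$ measures its strength. It replaces $(p,q)$ by $(p-\lambda\beta/2,\,q+\lambda\beta/2)$. In a state $f$ it uses the budget $B=\lambda\beta\,G(f)/2$. We keep the market fixed and let $\beta\to0$.

If $\kappa>0$, the modified coefficients remain in the condensation zone for small $\beta$. By (F2) the controlled market then has no steady state in $\cP$. The floor-and-cap policy has one for every $B>0$.

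If $\kappa<0$, the feedback has a steady state $F^\beta\in\cP$, and we claim that
\begin{equation}\label{lin}
G(F_0)-G(F^\beta)=O(\beta).
\end{equation}
Choose $s\in(1,2]$ with $\cS(s)<0$, and let $W_s$ be the Wasserstein distance of order $s$. For small $\beta$, $X^\beta\sim F^\beta$ has a finite moment of order $s$ by (F1). The measure $(Q^+)^nf$ is the law of a sum of $2^n$ independent samples of $f$, with random weights whose $s$-th powers have expected sum $(1+\cS(s))^n$. By the von Bahr--Esseen inequality \cite{vBE}, applied conditionally on the weights,
\[
W_s^s\big((Q^+)^nf,(Q^+)^ng\big)\le2(1+\cS(s))^n\,W_s^s(f,g),\qquad f,g\in\cP .
\]
So $(Q^+)^n$ is a strict contraction for some $n$. Since $Q^+$ is itself Lipschitz for $W_s$,
\[
W_s(F^\beta,F_0)\le C\,W_s(F^\beta,Q^+F^\beta)\le C\beta\|X^\beta\|_s\le C\beta\big(1+W_s(F^\beta,F_0)\big).
\]
As $|G(f)-G(g)|\le W_s(f,g)$, this proves \eqref{lin}.

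The budget used is of order $\beta$, so the linear feedback lowers the Gini coefficient by $O(B)$. By Theorem~\ref{thm:small}(i) the optimum lowers it by an amount of order $B\log b$. The ratio of the two gains tends to zero with the budget.

\section{Conclusions}

For linear trades satisfying \eqref{A}, and with effort measured by the volume of transfers, the control of wealth inequality has an exact solution. One instantaneous policy, a floor financed by a cap, is optimal for all horizons. At the kinetic level it is optimal for all Lorenz-consistent indices, and for a constant budget it has a globally attracting steady state. The behaviour of this state for small budgets distinguishes Pareto tails, the condensation threshold and condensation.

The proofs rely on the linearity of the trades and on the symmetry among agents. They do not cover quadratic penalties, nonlinear trades such as the yard-sale rule, or agents who change their behaviour in response to taxation. The long-time results concern the kinetic equation; the long-time behaviour of the optimally controlled system at fixed $N$ is not treated here.

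\end{document}
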